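# EA-Market Revisited: A One-Potential Proof of Competitiveness for Short-Term Edge SLA Leases

Claude

*Autonomous unpublished manuscript*

***Abstract*—EA-Market, due to Yu et al., sells short-term Service-Level Agreement (SLA) leases in an edge network at prices exponential in utilization. Its main guarantee, for small requests of bounded value density, is a competitive ratio of $2(1+\epsilon)\log\mu+1$. Here $\mu$ is the base of the prices and $\epsilon$ is the tolerance of a path subroutine. The existing proof, like the standard analyses of related algorithms, compares both the online and the offline welfare with a quantity built from the final prices.**

**This paper gives a proof with no such intermediate quantity. We follow the surplus, at current prices, of the optimal requests that have yet to arrive. It starts at the optimal welfare and ends at zero, so it suffices to examine one arrival. We obtain the ratio $2(1+\epsilon)\log\mu$ for all three application types. As in the original proof, the value-density bounds must hold in the units in which resources are priced. We show that, without this convention, no online mechanism has a ratio depending only on $\mu$ and $\epsilon$.**

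***Index Terms*—Edge Computing, Competitive Analysis, Posted Prices, Potential Function**

## I. Introduction

An edge provider that leases bandwidth and computing power must answer each request without seeing later ones. Yu, Gu, Wang, Zhou, Xue and Yang [1] designed *EA-Market* for this task. It finds a nearly cheapest way to serve a request at the current prices, and accepts if the bid covers the cost. Their main theorem [1, Theorem 4] states that, under two assumptions on bids and demands, this rule respects all capacities and is $(2(1+\epsilon)\log\mu+1)$-competitive.

The usual proofs of such a ratio have two halves. One bounds the final cost of the network by the online welfare. The other revisits the requests, carries their inequalities forward to the final prices, and uses them to bound the offline welfare.

This paper instead looks at the requests still to come. We fix an optimal solution and ask what its pending requests would gain by buying their optimal allocations now, at a markup of $1+\epsilon$. Initially everything is free, so the answer is the optimal welfare. At the end nothing is pending, so the answer is zero. A rejection never lowers the answer, and an acceptance lowers it by at most $2(1+\epsilon)\log\mu$ times the bid. Our contributions are the following:

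- Under Assumptions 1 and 2 below (bounded value density and small demands), we prove the ratio $2(1+\epsilon)\log\mu$ by this single check. The only external result used is the guarantee of the mechanism's path subroutine.
- We treat asynchronous, synchronous and centralized applications together.
- We make explicit a choice of units that [1] adopts inside its proof, and show that the theorem fails if per-request resource coefficients are unrestricted. In those units, our assumptions are exactly those of [1].

Sec. II reviews earlier proofs and the ideas we borrow. Sec. III gives the model. Sec. IV describes the mechanism and proves the theorem. Sec. V compares the proofs, and Sec. VI concludes.

## II. Background and Related Work

### A. Analyses of Exponential Prices

The pricing rule and its first analysis are due to Awerbuch, Azar and Plotkin [2], whose argument is followed in [1]. Our price estimate (4) is theirs, and our capacity argument is theirs stated directly.

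Buchbinder and Naor [3] recast this analysis as the construction of a feasible dual solution. The shortest versions we know for comparable models are those of Even, Medina, Schaffrath and Schmid [4], who allow general bundles, durations and approximate oracles, and of Amidu, Elbassioni and Gabor [5], who treat knapsacks with departures. Both cancel a buyer's utility against her payment. We borrow this cancellation to remove the additive 1 from the ratio. Sulaiman et al. [6] give a recent primal-dual analysis for network slices.

### B. Residual Values and Potentials

Subtracting the effect of one decision from the values of the remaining requests is the idea of the local ratio technique [7]. It also drives the greedy analysis of Lehmann, Lehmann and Nisan [8]. Potentials that depend on the offline solution appear in the load balancing work of Aspnes et al. [9]. In online matching, Farhadi and Hajiaghayi [10] track potentials of the vertices that the optimum still needs. Our proof applies these ideas to admission control with exponential prices. We know of no earlier proof of this form for that problem, but the method itself is not new.

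## III. System Model

We use the model of [1]. Logarithms are to base 2.

### A. Edge Network Model

The network is a directed graph $(\mathcal N,\mathcal L)$ with edge nodes $\mathcal F\subseteq\mathcal N$. Link $l$ has a delay and a bandwidth $b_l>0$. Edge node $h$ has $c_k^h>0$ units of each computing resource $k\in\{1,\dots,\mathbf K\}$.

Time is slotted. An *item* $e$ is one link in one slot, or one resource of one edge node in one slot. Its capacity $c_e$ is the corresponding $b_l$ or $c_k^h$.

### B. Application Model

Request $A_j$ has a bid $\gamma_j>0$ and is active for $T_j\le T_{\max}$ consecutive slots. Each of its sources $s\in\mathcal S_j$ has demand $B_j(s)>0$, and $\mathbf B_j=\sum_s B_j(s)$. Processing one unit of demand takes $r_k^j\ge0$ units of resource $k$. A path from a source to an edge node is *feasible* if its delay is at most the request's bound $\mathbf D_j$.

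### C. SLA Provisioning Model

A *scheme* for $A_j$ puts flow $f(p)\ge0$ on feasible paths $p$. Let $x(s,h)\in[0,1]$ be the fraction of $B_j(s)$ sent to $h$, and let $y(h)=\sum_s B_j(s)x(s,h)/\mathbf B_j$.

**Definition 1.** *A scheme is **valid** if $\sum_h x(s,h)\ge1$ for every source $s$ and the condition for the request's type holds:*

- ***Asynchronous:*** *no further condition.*
- ***Synchronous:*** *$x(s,h)=y(h)$ for all $s,h$.*
- ***Centralized:*** *$y(h)\in\{0,1\}$ for all $h$.* □

The centralized condition also forces $x(s,h)=y(h)$, because $y(h)$ is a positively weighted mean of numbers in $[0,1]$.

The *load* of a scheme is the vector $a=(a_e)$ of the amounts it consumes. In each active slot, a path $p$ consumes $f(p)$ on each of its links and $r_k^jf(p)$ of resource $k$ at its last node.

## IV. EA-Market: Online Mechanism and Analysis

### A. Online Mechanism Preliminaries

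We identify bids with values, as Theorem 2 will justify. The *social welfare* is then the sum of the accepted bids. Let $S^{\mathsf{opt}}$ be the largest welfare of a set of requests with valid schemes whose loads together respect all capacities.

**Definition 2.** *An online mechanism is **$\theta$-competitive** if it serves accepted requests by valid schemes, respects all capacities, and obtains welfare at least $S^{\mathsf{opt}}/\theta$.* □

The constants $F$ and $T_{\max}$ are fixed in advance. Put
$$\mu=2(FT_{\max}+1),\qquad \lambda=\log\mu\ge1,\qquad \alpha=1+\epsilon,$$
and let $\rho_j$ be the least of $1$ and the positive coefficients $r_k^j$.

**Assumption 1.** *$\big(|\mathcal N|+\sum_k r_k^j\big)\mathbf B_j\le\gamma_j/T_j\le F\rho_jB_j(s)$ for all $j$ and $s\in\mathcal S_j$.* □

**Assumption 2.** *$\mathbf B_j\le b_l/\lambda$ and $r_k^j\mathbf B_j\le c_k^h/\lambda$ for all $j,l,h,k$.* □

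**Remark:** Assumption 2 is that of [1]. The proof in [1] rescales computing resources to units of bandwidth, which amounts to taking $r_k^j=1$. Assumption 1 then becomes
$$(|\mathcal N|+\mathbf K)\mathbf B_j\le\gamma_j/T_j\le FB_j(s),\tag{1}$$
which is the form printed there. Sec. IV-E shows that (1) does not suffice for arbitrary $r_k^j$. □

### B. Online Auction for Edge Provisioning

Let $\xi_e$ be the fraction of item $e$ reserved so far, and let $w_e=\mu^{\xi_e}$. The current *cost* of a load $a$ is
$$\sigma(a)=\sum\nolimits_e a_e(w_e-1).\tag{2}$$
This is Eq. (10) of [1] in our notation. Initially every cost is zero.

The *targets* of a request are the single set $H=\mathcal F$ if it is asynchronous, and the singletons $H=\{h\}\subseteq\mathcal F$ otherwise. The listing below combines Algorithms 1 and 2 and Sec. IV-F of [1].

**Algorithm 1:** EA-Market, on the arrival of $A_j$

1. For each target $H$ and source $s$, find a simple feasible path from $s$ into $H$ whose cost per unit of flow is at most $\alpha$ times the least possible.
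2. For each $H$ that every source can reach in this way, send each source's whole demand along its path. Call the resulting load $a^H$.
3. If there is no such $H$, reject. Otherwise *offer* the cheapest $a^H$, denoted $a$, at the price $\pi_j=\sigma(a)$.
4. If $\pi_j\le\gamma_j$, accept, charge $\pi_j$, and add $a_e/c_e$ to each $\xi_e$. Otherwise reject and charge nothing.

Step 1 calls the subroutine of [11]. Given nonnegative link costs and delays, two nodes and a delay bound, it returns a path that meets the bound and costs at most $1+\epsilon$ times the cheapest such path, or reports that none exists. It runs in time polynomial in the input size and $1/\epsilon$.

To apply it, join each $h\in H$ to a new sink by a zero-delay link that carries the unit processing cost at $h$. (The listing in [1] gives these links cost zero, but its objective includes the processing cost, so we place it there.)

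### C. One-Shot Provisioning

The next lemma records all that we need from the network model.

**Lemma 1.** *Under Assumptions 1 and 2, a request $A_j$ that has a valid scheme receives an offer. Every offer is valid, and its load $a$ satisfies:*

*(a) $\pi_j\le\alpha\,\sigma(o)$ for the load $o$ of every valid scheme for $A_j$;*

*(b) $\sum_e a_e\le\gamma_j$;*

*(c) $\gamma_j/(FT_{\max})\le a_e\le c_e/\lambda$ whenever $a_e>0$.* □

*Proof.* Offers are valid by construction. For any valid scheme there are weights $y_H\ge0$, of sum at least 1, such that each source $s$ sends at least $y_HB_j(s)$ into target $H$. Take $y_{\mathcal F}=1$ in the asynchronous case and $y_{\{h\}}=y(h)$ otherwise. If $y_H>0$, then $a^H$ exists, and the flow into $H$ costs at least $y_H\sigma(a^H)/\alpha\ge y_H\pi_j/\alpha$. The targets are disjoint, so summing gives (a).

A simple path has fewer than $|\mathcal N|$ links. Hence $\sum_e a_e\le T_j(|\mathcal N|+\sum_k r_k^j)\mathbf B_j\le\gamma_j$, which is (b).

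A positive $a_e$ is the total demand of a nonempty set of sources, multiplied by $r_k^j$ if $e$ is a computing item. Assumption 1 gives the lower bound in (c), and Assumption 2 gives the upper bound. □

### D. Analysis of the Online Mechanism

**Theorem 1.** *Under Assumptions 1 and 2, EA-Market is $2(1+\epsilon)\log\mu$-competitive for any mix of the three application types.* □

*Proof.* Fix an optimal solution, which serves a set $O$ of requests with loads $o^i$. With $\sigma$ always denoting the current cost, let
$$\Phi=\sum_{i\in O\text{ not yet processed}}\big(\gamma_i-\alpha\,\sigma(o^i)\big).\tag{3}$$
Then $\Phi$ starts at $S^{\mathsf{opt}}$ and ends at $0$. For the ratio, it suffices to show that rejecting $A_j$ does not lower $\Phi$, and that accepting it lowers $\Phi$ by at most $2\alpha\lambda\gamma_j$.

*Rejection.* No cost changes. If $j\in O$, the term that leaves (3) is at most $\gamma_j-\pi_j<0$ by Lemma 1(a).

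*Acceptance.* By Lemma 1(c) and the inequality $2^t-1\le t$ on $[0,1]$, each $w_e$ rises by
$$\Delta_e=w_e\big(2^{\lambda a_e/c_e}-1\big)\le\lambda a_ew_e/c_e\le w_e.\tag{4}$$
The term that leaves (3), taken as $0$ if $j\notin O$, is at most $\gamma_j-\pi_j$. The loads in the other terms total at most $c_e$ on each item $e$. By (4), (2) and Lemma 1(b), these terms together fall by at most
$$\alpha\sum\nolimits_e c_e\Delta_e\le\alpha\lambda\sum\nolimits_e a_ew_e\le\alpha\lambda(\pi_j+\gamma_j).$$
Since $\gamma_j-\pi_j\ge0$ and $\alpha\lambda\ge1$, the whole fall is at most $2\alpha\lambda\gamma_j$.

*Capacity.* If an accepted request uses $e$, then $a_e(w_e-1)\le\pi_j\le\gamma_j\le FT_{\max}a_e$, so $w_e\le\mu/2$ beforehand. By (4), $w_e\le\mu$ afterwards, that is, $\xi_e\le1$. □

For completeness we include the economic properties, with the argument of [1, Theorem 5].

**Theorem 2.** *EA-Market is truthful in the bid, individually rational and budget-balanced. Counting arithmetic and exponentiation as unit operations, it runs in time polynomial in the input size and $1/\epsilon$.* □

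*Proof.* The price $\pi_j\ge0$ does not depend on $\gamma_j$. An owner with value $v_j$ receives utility $v_j-\pi_j$ or $0$, and bidding $v_j$ secures the larger. Payments are nonnegative. A request needs at most $|\mathcal F||\mathcal S_j|$ path computations. After $j$ requests, utilizations are constant on each of $O(j)$ time intervals, so costs can be summed interval by interval. □

### E. Discussions

**Units of computing resources.** If $r_k^j$ depends only on $k$, a change of units makes it 1. If it varies with $j$, no common change of units does so, and (1) places no upper bound on the value of a unit of computing resource. The standard doubling argument for online admission (cf. [2]) then rules out any guarantee.

**Proposition 1.** *Replace Assumption 1 by (1), with the $r_k^j$ restricted only by Assumption 2. For every $m\ge1$ there is a network on which, with $\mu=8$, no deterministic online mechanism has ratio below $m/2$.* □

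*Proof.* Join one source to one edge node by a feasible link of bandwidth $2^{m+2}$. Take one slot and one computing resource, of capacity 1. Every request has demand 1 and value 3, so (1) holds with $F=3$ and $\mu=8$. In phase $i=1,\dots,m$, there arrive $n_i=2^{i+1}$ requests with coefficient $1/n_i$. Assumption 2 holds because $n_i\ge4>\lambda=3$.

Let $z_i$ be the computing capacity that the mechanism sells in phase $i$, so $\sum_i z_i\le1$. If the input stops after phase $i$, the optimum is at least $3n_i$, and the mechanism obtains at most a fraction $\sum_{t\le i}z_t2^{t-i}$ of it. These $m$ bounds sum to at most 2, so one of them is at most $2/m$. □

Thus [1, Theorem 4] cannot be read with unrestricted coefficients. Theorem 1 proves it in the units its proof uses, and also covers request-dependent coefficients through Assumption 1.

## V. Comparison of Proofs

Table I lists what each style of proof must establish for the ratio. All three also need a capacity argument and model facts like those in Lemma 1. The primal-dual proofs concern closely related algorithms rather than EA-Market itself.

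TABLE I: Steps in the Competitive Analysis

| Step | Final costs [1], [2] | Primal-dual [3]–[5] | Theorem 1 |
|---|---|---|---|
| Auxiliary objects | Network cost; requests served only offline | Linear relaxation, its dual, a dual solution | $\Phi$ |
| Estimate for one arrival | Yes | Yes | Yes |
| Transfer of earlier requests to later prices | Yes | Yes, to keep dual feasibility | None |
| Link to $S^{\mathsf{opt}}$ | A second inequality, combined with the first | Weak duality | Initial value of $\Phi$ |

The saving is structural: each request is examined only at its own arrival, and no upper bound on $S^{\mathsf{opt}}$ has to be constructed. The estimate (4) is common to all three proofs, and the offline capacity constraint is still used once. This kinship is to be expected from the equivalence of local ratio and primal-dual arguments [12]. The earlier proofs are already short, so the gain over the best of them is correspondingly modest.

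## VI. Conclusions

For small requests whose value densities are bounded in the units of pricing, EA-Market is $2(1+\epsilon)\log\mu$-competitive. The proof follows one quantity, the surplus of the pending part of an optimal solution, through one arrival. It covers all three application types and slightly improves the original ratio.
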